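# On the Cost of Losing the Root: Lower Bounds and Approximation Schemes for Steiner Tree Predesign in Ultrametrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Steiner tree predesign, a random set of clients must be connected. Edges can be bought before the set is known, or afterwards at $\lambda>1$ times the price. Immorlica, Karger, Minkoff and Mirrokni gave a 3-approximation for independent clients in an ultrametric. We show that how far this can be improved depends on whether some client, a root, is always present. With a root, the problem can be solved exactly in polynomial time. Without one, it is NP-hard for every fixed rational $\lambda>1$, and under the Exponential Time Hypothesis a $(1+1/n)$-approximation on $n$ points takes time $n^{\Omega((\lambda-1)\log n)}$. We also give a $(1+\epsilon)$-approximation in time $n^{O(\lambda\log(2\lambda/\epsilon))}$. For $\epsilon=1/n$ and fixed $\lambda\ge2$, the two exponents agree up to an absolute constant. If the clients are an arbitrarily distributed pair and $\lambda$ is part of the input, the problem is APX-hard.

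## 1 Introduction

Preplanning problems are often hard for a reason unrelated to planning: the underlying deterministic problem is already hard. Steiner tree predesign in an ultrametric has no such source of difficulty, because a cheapest tree on a known set of clients is just their minimum spanning tree. Any hardness must come from the uncertainty.

Immorlica, Karger, Minkoff and Mirrokni [10] introduced this problem. They gave a 3-approximation for independent clients by choosing a set of hubs and connecting them in advance. Their formal definition has no distinguished client, while their analysis connects the hubs to a root. We study both versions and find that they behave very differently.

With a root, it is optimal to buy a single tree, and every scenario uses that tree. The objective then splits into one term for each ball of the ultrametric. Without a root, each scenario decides whether the tree is worth using. This decision couples the hubs, and the coupling is rich enough to encode an arbitrary graph, even when the clients are independent.

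Independence also limits the coupling. Once a tree has many more than $\lambda$ worthwhile hubs, it goes unused with exponentially small probability. These two effects lead to matching quasi-polynomial bounds.

**1.1 Our Results.** All results concern ultrametrics on $n$ points.

**Predesign with a Root.** An optimal plan can be computed in polynomial time for any distribution, given the probability that each ball contains a client (Theorem 3.1). This covers independent and explicitly listed distributions.

**Cheap Path.** Connecting a random pair is APX-hard, even with only two nonzero distances. Here $\lambda$ and the distribution of the pair are part of the input (Theorem 4.1).

**A Lower Bound for Independent Clients.** Without a root, the problem is NP-hard for every fixed rational $\lambda>1$. Under the Exponential Time Hypothesis (ETH), ratio $1+1/n$ requires time $n^{\Omega((\lambda-1)\log n)}$, so no such $\lambda$ admits a fully polynomial approximation scheme. If $\lambda$ is part of the input, ratio $1+1/n$ is NP-hard (Theorem 5.1).

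**A Matching Scheme.** For independent clients without a root, ratio $1+\epsilon$ can be achieved deterministically in time $n^{O(\lambda\log(2\lambda/\epsilon))}$, times a polynomial in the input length (Theorem 6.2). This is a polynomial-time approximation scheme for each fixed $\lambda$.

**1.2 Related work.** The closest work is [10], from which we take the model, the idea of a hub tree, and the Threshold Property. We know of no earlier improvement of its factor 3, and of no earlier hardness result for ultrametrics.

In general metrics, boosted sampling gives ratio 3.55 with a root [8]. Constant ratios without a root are due to Gupta and Pál [7] and Fleischer et al. [6]. Gupta, Ravi and Sinha [9] showed that, with a root, insisting on a connected first stage loses at most a factor 2. We show that in ultrametrics it loses nothing. Zey [12] surveys further work. Hardness results based on Steiner tree, on nonuniform price increases, or on general stochastic programs [5] do not cover our setting.

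We use two standard tools. One expresses the cost of a spanning tree through component counts, as in [3]. The other groups the clauses of a formula to obtain a clique instance, as in [4]. Blocks of square-root size are also the source of the quasi-polynomial lower bounds in [1].

## 2 Preliminaries

**2.1 Formal Problem Statement.** We are given a metric $d$ on a set $V$ of $n$ points with $d(u,v)\le\max\{d(u,w),d(w,v)\}$, a factor $\lambda>1$, and a random set $S\subseteq V$ of *active* clients. Write $q(B)=\Pr[S\cap B\neq\emptyset]$. A *root* is a point that is active with probability 1.

A *plan* is a set of edges bought in advance. Let $R(S)$ be the least length of additional edges that connect $S$, with $R(\emptyset)=0$. The cost of the plan is its length plus $\lambda \mathrm E[R(S)]$. The minimum cost is $\mathsf{OPT}$.

Replacing each connected piece of a plan by a minimum spanning tree on its vertices never increases the cost. We therefore identify a plan with a family $\mathcal K$ of disjoint vertex sets, its *components*. Their points are *hubs*, and $H$ is the set of all hubs. Singleton components have no effect, and we omit them unless stated otherwise.

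**2.2 Costs Level by Level.** For $t\ge0$, the relation $d(u,v)\le t$ is an equivalence. Its classes are the *$t$-balls*. Let $n_t(X)$ count the $t$-balls meeting $X$. The length of an edge set is the integral over $t$ of the number of its edges longer than $t$. Hence, for $X\ne\emptyset$,
$$\mathrm{mst}(X)=\int_0^\infty (n_t(X)-1)\,dt.$$

For $U\subseteq\mathcal K$, take the $t$-balls that meet $S$ or a member of $U$, and link two of them if some member of $U$ meets both. Let $\kappa_t(S,U)$ be the number of resulting connected *classes*.

LEMMA 2.1. *For $S\neq\emptyset$, we have $R(S)=\min_{U\subseteq \mathcal K}\int_0^\infty(\kappa_t(S,U)-1)\,dt$.*

*Proof.* Kruskal's algorithm on $S\cup\bigcup U$, with the members of $U$ contracted, buys $\kappa_t(S,U)-1$ edges longer than $t$. Conversely, given a completion, let $U$ consist of the components that it connects to $S$. In the connected piece containing $S$, contract the $t$-balls and the members of $U$. At least $\kappa_t(S,U)$ nodes remain, and they are connected by new edges longer than $t$. ∎

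A *$t$-block* is a class of the equivalence on $V$ generated by sharing a $t$-ball or a component. The edges of the plan connect the balls of each block, so
$$\sum_{K\in\mathcal K}(n_t(K)-1)\ \ge\sum_{t\text{-blocks }Q}(n_t(Q)-1).\tag{1}$$
Also, if $S$ meets $j$ blocks, every completion has at least $j-1$ edges longer than $t$. We call these two facts the *block bound*.

Let $b_t(S)$ count the $t$-balls that meet $S$ and miss $H$. For a plan with the single component $H$, Lemma 2.1 gives
$$R(S)=\min\Big\{\mathrm{mst}(S),\ \int_0^\infty b_t(S)\,dt\Big\}.\tag{2}$$
The second term attains the minimum if $S$ meets $H$. Thus this plan costs at most
$$F(H)=\int_0^\infty F_t(H)\,dt,\qquad\text{where } F_t(H)=n_t(H)-1+\lambda\mathrm E[b_t(S)].$$
Equality holds when $H$ contains a root.

**2.3 The Threshold Property.** Fix an optimal plan with $H\ne\emptyset$. Let $U(S)$ be an inclusion-maximal minimizer in Lemma 2.1, and let $U(\emptyset)=\emptyset$. A component $K$ is *used* if $K\in U(S)$. Denote the probability of this event by $u_K$.

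The Threshold Property of [10] gives $\lambda u_K\ge1$. Otherwise it would be cheaper to buy the tree on $K$ only when it is used.

Write $\kappa_t=\kappa_t(S,U(S))$ and $\pi=\Pr[S\ne\emptyset]$. Then $\mathsf{OPT}=\int_0^\infty C_t\,dt$, where
$$C_t=\sum_K(n_t(K)-1)+\lambda(\mathrm E[\kappa_t]-\pi).$$
To compare the plan with a single tree on its hubs, define $g(t)$ by
$$C_t=F_t(H)+g(t)-(\lambda\pi-1).\tag{3}$$

Let $\mathcal P_t$ be the set of $t$-blocks containing a hub. Such a block is *live* if it meets $S$ or contains a used component. Put
$$\psi(t)=\sum_{Q\in\mathcal P_t}\big(\lambda\Pr[Q\text{ is live}]-1\big).$$
Every term is nonnegative by the Threshold Property.

LEMMA 2.2. *We have $g(t)\ge\lambda\mathrm E[\kappa_t-b_t(S)]-|\mathcal P_t|\ge\psi(t)$.*

*Proof.* The right side of (1) equals $n_t(H)-|\mathcal P_t|$, which gives the first inequality. Each class lies within one block. Each ball counted by $b_t(S)$ is a class, and each live block contains a further class. This gives the second inequality. ∎

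## 3 Predesign with a Root

We first show that $F$ is easy to minimize, and then that a root makes its minimum equal to $\mathsf{OPT}$.

LEMMA 3.1. *Given $q(B)$ for every ball $B$, a nonempty set $H$ minimizing $F(H)$ can be found in polynomial time.*

*Proof.* The distinct balls form a tree under inclusion, with fewer than $2n$ nodes. For $B\neq V$, let $w_B$ be the length of the interval of values $t$ for which $B$ is a $t$-ball. Set $w_V=0$. Then
$$F(H)=-\mathrm{diam}(V)+\sum_{B\cap H\ne\emptyset}w_B+\sum_{B\cap H=\emptyset}\lambda q(B)w_B.$$
Let $\mathrm{out}(B)$ and $\mathrm{in}(B)$ be the least contribution of the subtree at $B$ when $H$ misses or meets $B$, respectively. With $C,C'$ ranging over the children of $B$,
$$\mathrm{out}(B)=\lambda q(B)w_B+\sum_C\mathrm{out}(C),$$
$$\mathrm{in}(B)=w_B+\min_C\Big(\mathrm{in}(C)+\sum_{C'\ne C}\min\{\mathrm{in}(C'),\mathrm{out}(C')\}\Big).$$
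At a leaf, $\mathrm{in}(B)=w_B$. Tracing back from $\mathrm{in}(V)$ yields $H$. ∎

THEOREM 3.1. *Ultrametric predesign with a root can be solved exactly in polynomial time for any distribution whose ball probabilities $q(B)$ are given.*

*Proof.* Take an optimal plan. If the root is not a hub, add it as a singleton component, which is always used. The block of the root is always live, so $\psi(t)\ge\lambda-1$ for all $t$. Equation (3) and Lemma 2.2 give $\mathsf{OPT}\ge F(H)$. The tree on a minimizer of $F$ is therefore optimal. ∎

## 4 Cheap Path

In Cheap Path, $S$ is a random pair of points. This problem is equivalent to multicommodity rent-or-buy [10]. It gives a simple illustration of our approach to hardness: scenarios containing a special point $r$ leave many plans tied, and the remaining scenarios break the ties.

THEOREM 4.1. *Cheap Path, with $\lambda$ and the distribution given in the input, is APX-hard on ultrametrics with two nonzero distances.*

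*Proof.* Max-Cut is APX-hard on cubic graphs [2]. Given a cubic graph on $k$ vertices, create a point $r$ and two points $i_0,i_1$ for each vertex $i$. Set $d(i_0,i_1)=2/3$ and all other nonzero distances to 1.

Give each pair $\{r,i_0\}$ and $\{r,i_1\}$ weight $9/10$. For each edge $ij$, give the pairs $\{i_0,j_1\}$ and $\{i_1,j_0\}$ weight $1/60$. Let $\lambda$ be the total weight, and draw pairs in proportion to weight.

Consider any plan. Call $i$ *good* if one of its points is in the component of $r$ and the other is not a hub. Apply the block bound to the first stage and the scenarios containing $r$. The resulting lower bound can be charged as follows.

- At levels below $2/3$, a point in the component of $r$ pays 1. A non-hub pays $9/10$. A point in another component pays at least $1/2+9/10$.
- At levels in $[2/3,1)$, each ball $\{i_0,i_1\}$ pays at least 1. It pays $9/5$ if it contains no hub.

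A good vertex thus pays $8/5$, and any other vertex pays at least $5/3=8/5+1/15$.

Assign each good vertex to the side given by the subscript of its hub. The two scenarios of an edge between good vertices need total additional length 1 if the edge is cut, and $4/3$ otherwise.

Now assign the other vertices to sides arbitrarily, and take the corresponding plan in which all vertices are good. Each changed vertex saves at least $1/15$ above, and loses at most $3\cdot\frac43\cdot\frac1{60}=\frac1{15}$ on its edges. So the cost does not increase. The new plan costs
$$\frac{8k}5+\frac1{60}\Big(2k-\frac c3\Big),$$
where $c$ is the size of its cut. The maximum cut has size at least $3k/4$, so a $(1+\epsilon)$-approximate plan yields a $(1-O(\epsilon))$-approximate cut. ∎

## 5 A Lower Bound for Independent Clients

With independent clients, we cannot choose which pairs occur together. We use distances instead. Whether the tree is worth using depends on the sum of the clients' savings, so a saving $s$ at one hub interacts with a complementary saving at another. We give each edge of a graph its own complementary values.

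**5.1 The Construction.** Fix a rational $\lambda>1$. Let $\Gamma$ be a graph whose vertices are divided into $k\ge2$ independent sets, called *colors*. Let its edges be $e_1,\dots,e_m$, with $m\geq1$. We wish to decide whether $\Gamma$ has a $k$-clique. Set
$$\theta=1-\frac1\lambda,\qquad \eta=\frac1{2k},\qquad J=6m,\qquad h=\frac1{2J},$$
$$\sigma=\frac{\theta}{12k^2},\qquad p=\frac{1-2\sigma}{\lambda},\qquad \gamma=\frac{\sigma}{125\lambda k^5J^4}.$$
Add $N+1$ isolated vertices to each color, where $N=\lceil2\lambda\ln(2kJ/\gamma^2)\rceil$. Since $p\ge1/(2\lambda)$,
$$k(1-p)^N\le h\gamma^2.\tag{4}$$

*Profiles.* For each vertex $x$ we define $f_x:\{1,\dots,J\}\to\mathbb Z$. For every edge $e_l=xy$, with its ends ordered arbitrarily, let $f_x$ take the values $1,-2,1$ at $3l-2,\,3l-1,\,3l$. Let $f_y$ take the same values at the mirror images of these positions under $j\mapsto J+1-j$. All other values are zero.

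Then $\sum_jf_x(j)=\sum_jjf_x(j)=0$. For $x\ne y$, the sum $\sum_jf_x(j)f_y(J+1-j)$ is 6 if $x,y$ are adjacent and 0 otherwise.

Put $G_x(j)=4(J+1-j)+f_x(j)$ and $G_x(J+1)=0$. This sequence is decreasing and at most $5J$, and its sum does not depend on $x$. For $x\ne y$,
$$\sum_{j=1}^JG_x(j)G_y(J+1-j)=16\sum_{j=1}^J j(J+1-j)+6\cdot\mathbf 1[xy\in E(\Gamma)].\tag{5}$$

*Points.* The *gadget* of $x$ consists of a *center* $x$ and *satellites* $x_1,\dots,x_J$, with
$$d(x,x_j)=1-\eta-jh,\qquad d(x_j,x_l)=1-\eta-\min\{j,l\}h\quad(j\ne l).$$
The gadgets of one color form a *group*. Points in different gadgets of a group are at distance $1-\eta$. The first group may also contain any number of *dummy* points, each at distance $1-\eta$ from the rest of that group. Finally, add a point $r$, and set all remaining distances to 1. This is an ultrametric whose nonzero distances are at least $1/4$.

*Probabilities.* Points are active independently. The point $r$ has probability $1-\sigma/(4\lambda)$, centers have probability $p$, and dummies have probability 0. Satellite $x_j$ has probability
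$$1-\frac{1-\gamma G_x(j)}{1-\gamma G_x(j+1)}.$$
Let $Z_x$ be the largest index of an active satellite of $x$, or 0 if there is none. Then
$$\Pr[Z_x\ge j]=\gamma G_x(j)\le\sigma/\lambda\qquad(1\le j\le J).$$
In particular, $\mathrm E[Z_x]$ does not depend on $x$, and each gadget meets $S$ with probability at most $(1-\sigma)/\lambda$. By (4), each group meets $S$ with probability at least $1-\theta/2$.

**5.2 Analysis.** A plan is *transversal* if its only component consists of $r$ and one center from each group. Let $\mathrm{cost}^+$ denote the cost of a plan when $r$ is made always active. We show that the transversal plans are exactly the minimizers of $\mathrm{cost}^+$. We then show that the occasional absence of $r$ favors cliques.

LEMMA 5.1. *All transversal plans have the same value of $\mathrm{cost}^+$. Every other plan exceeds that value by at least $\sigma/2$.*

*Proof.* By the block bound, level $t$ contributes to $\mathrm{cost}^+$ at least
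$$\sum_Q(n_t(Q)-1)+\lambda\sum_{Q\not\ni r}q(Q).\tag{6}$$
For $t\in[1-\eta,1)$, the balls are $\{r\}$ and the groups. Each group $B$ has $\lambda q(B)\ge1+(\lambda-1)/2$, so (6) is at least $k$.

For $t<1-\eta$, each ball $B\ne\{r\}$ has $\lambda q(B)\le1$. Block by block, (6) is then at least $\lambda\sum_{B\ne\{r\}}q(B)$.

Let $C^*$ be the integral of these lower bounds over $[0,1)$. A plan exceeds $C^*$ by at least $\theta/(4k)=3k\sigma$ in each of the following cases.

1. *Some group has no hub.* The excess is at least $(\lambda-1)/2\ge\theta/2$ throughout $[1-\eta,1)$.
2. *Some component avoids $r$.* For $t<1/4$, it is a block whose balls are single points. Choose two of its points $u,v$. Its excess is at least $1-\lambda q(\{u\})q(\{v\})\ge\theta$.
3. *The component of $r$ contains a satellite or dummy $v$.* For $t<1/4$, the excess is at least $1-\lambda q(\{v\})\ge1/2$.

Any remaining plan has one component $H$, consisting of $r$ and at least one center from each group. Its $\mathrm{cost}^+$ is $F(H)=C^*+(|H|-1)\xi$, where
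$$\xi=\int_0^{1-\eta}\big(1-\lambda\Pr[d(x,S)\le t]\big)\,dt=(1-\eta)(1-\lambda p)-\lambda(1-p)h\,\mathrm E[Z_x]$$
does not depend on the center $x$. The integrand lies in $[\sigma,2\sigma]$, so $\sigma/2\le\xi\le2\sigma$.

Transversal plans therefore have value $C^*+k\xi\le C^*+2k\sigma$, and each extra center adds at least $\sigma/2$. ∎

Write $S^\circ=S\setminus\{r\}$ and $\Phi=\mathrm E[R(S^\circ\cup\{r\})-R(S^\circ)]$. For every plan,
$$0\le\Phi\le1\qquad\text{and}\qquad\mathrm{cost}=\mathrm{cost}^+-\frac\sigma4\Phi.\tag{7}$$

LEMMA 5.2. *There is a number $c_0$, depending only on the instance, such that every transversal plan whose centers span $\ell$ edges of $\Gamma$ satisfies*
$$\left|\frac{\Phi}{(1-p)^kh}-c_0-6\gamma^2\ell\right|\le2\gamma^2.$$

*Proof.* Let $X$ be the set of chosen centers. For $S^\circ\neq\emptyset$,
$$\mathrm{mst}(S^\circ)=\int_0^1b_t(S^\circ)\,dt+\sum_{x\in X}(1-d(x,S^\circ))-1.$$
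Hence (2) gives
$$R(S^\circ\cup\{r\})-R(S^\circ)=\Big(1-\sum_{x\in X}(1-d(x,S^\circ))\Big)^+.$$
This vanishes if a chosen center is active. Condition on the event that none is, which has probability $(1-p)^k$.

By (4), except with probability at most $h\gamma^2$, every group has some other active center. In that case $1-d(x,S^\circ)=\eta+hZ_x$ for all $x\in X$. Since $1-k\eta=hJ$, the difference above is then $h(J-\sum_XZ_x)^+$. Both quantities always lie in $[0,1]$. It follows that $\Phi/((1-p)^kh)$ is within $\gamma^2$ of
$$\mathrm E\Big(J-\sum_XZ_x\Big)^+=J-\sum_X\mathrm E[Z_x]+\mathrm E\Big(\sum_XZ_x-J\Big)^+.$$

Only the last term depends on $X$. If at most two of the variables are nonzero, then
$$\Big(\sum_XZ_x-J\Big)^+=\sum_{\{x,y\}\subseteq X}(Z_x+Z_y-J)^+.$$
Three or more are nonzero with probability at most $(5kJ\gamma)^3$, and both sides always lie in $[0,k^2J]$. Their expectations thus differ by at most $125k^5J^4\gamma^3\le\gamma^2$.

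Finally, $(Z_x+Z_y-J)^+$ counts the indices $j\in\{1,\dots,J\}$ with $Z_x\ge j$ and $Z_y\ge J+1-j$. By independence, its expectation is $\gamma^2$ times the sum in (5). Summing over pairs proves the lemma. ∎

We use ETH in the form given by the sparsification lemma [11]: for some $s>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{sM})$.

THEOREM 5.1. *Consider ultrametric predesign with independent clients and no root.*

*(a) For every fixed rational $\lambda>1$, finding an optimal plan is NP-hard.*

*(b) If $\lambda$ is part of the input, finding a $(1+1/n)$-approximate plan is NP-hard.*

*(c) Under ETH there is an absolute constant $a>0$ such that, for every fixed rational $\lambda>1$, no algorithm finds a $(1+1/n)$-approximate plan in time $O(n^{a(\lambda-1)\log n})$.*

*Proof.* Suppose $\Gamma$ has a $k$-clique. By Lemma 5.2, the corresponding plan has a value of $\Phi$ larger by at least $2\theta^kh\gamma^2$ than that of any transversal plan that is not a clique. Together with Lemma 5.1 and (7), this shows that every plan not corresponding to a clique costs at least $\mathsf{OPT}+\Delta$, where
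$$\Delta=\sigma\theta^kh\gamma^2/2.$$

Let $n_0$ be the number of non-dummy points. Buying a tree on all of them shows that $\mathsf{OPT}<n_0$. If we add dummies until $n=\lceil n_0/\Delta\rceil$, every $(1+1/n)$-approximate plan exhibits a clique.

Let $v$ be the original number of vertices of $\Gamma$. Then $n_0$ is polynomial in $v$, $\lambda$ and $1/\theta$. Since $\theta^{-k}\le e^{k/(\lambda-1)}$,
$$n\le e^{k/(\lambda-1)}\,(v\lambda/\theta)^{O(1)}.\tag{8}$$

Given a formula with $M$ clauses, divide them into $k$ sets of at most $\lceil M/k\rceil$ clauses. For each set, make a color whose vertices are the satisfying assignments to its variables. Join consistent assignments of different colors. Then $v\le k\,8^{\lceil M/k\rceil}$, and a $k$-clique exists exactly when the formula is satisfiable. If a color is empty or there are no edges, we reject at once.

For (a), take $k=M$ and add no dummies. For (b), take $k=M$ and $\lambda=M+1$. Both reductions take polynomial time.

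For (c), take $k=\lceil\sqrt{(\lambda-1)M}\rceil$. Once $M$ is large in terms of $\lambda$, (8) gives $\log_2n\le C\sqrt{M/(\lambda-1)}$ for an absolute constant $C$. The instance is built in time $2^{o(M)}$, and its numbers have $O(\log n)$ bits. The supposed algorithm would then decide the formula in time $O(2^{aC^2M})$. This contradicts ETH if $a<s/C^2$. ∎

## 6 A Matching Approximation Scheme

The gap in Section 5 decays exponentially with the number of hubs. We now show that such decay is unavoidable. Either an optimal plan is small enough to enumerate, or the tree of Lemma 3.1 is nearly optimal. The difficulty is that an optimal plan may have many components, and a scenario may pass through several of them.

Fix an optimal plan with $H\ne\emptyset$ and no singleton components. We use the notation of Section 2.3, and put $T=\mathrm{diam}(H)$ and $\theta=1-1/\lambda$. For a hub $x$, let $K(x)$ be its component and let $t_x$ be its distance to the nearest other hub. With $d(x,\emptyset)=\infty$, define
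$$Y_x=\Big(1-\frac{d(x,S)}{t_x}\Big)^+,\qquad y_x=\mathrm E[Y_x],\qquad\delta_x=(1-\lambda y_x)^+.$$
Thus $\delta_x$ measures how far the clients near $x$ fall short of paying for it.

**6.1 Merging Components.** The next two lemmas hold for every distribution. We compare the optimum with a plan that merges all components within each $\tau$-block and discards some unprofitable hubs.

LEMMA 6.1. *For every $\tau>0$,*
$$\int_0^\tau g(t)\,dt+\frac12\sum_{x:\,t_x\le\tau}t_x\delta_x\ \le\ \tau\psi(\tau).$$

*Proof.* In a minimum spanning tree of $H$, every hub is adjacent to one of its nearest hubs. Two-color this tree properly. Among the hubs with $t_x\le\tau$ and $\delta_x>0$, let $D$ be the color class with the larger total of $t_x\delta_x$. Each $x\in D$ has a hub of $H'=H\setminus D$ at distance $t_x$. Thus $H'$ and $H$ meet the same $\tau$-balls.

Form the plan with components $Q\cap H'$ for $Q\in\mathcal P_\tau$, allowing singletons. In each scenario, use the components that come from live $\tau$-blocks.

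Consider a level $t\ge\tau$. The first-stage contribution does not increase, because the old components inside each $Q$ connect the $t$-balls that meet $Q$. Each old class lies in a new class. Each new class contains an old one, because a live block meets $S$ or an old used component. So the second-stage contribution does not increase either.

Now consider $t<\tau$. The first-stage contribution is $n_t(H')-|\mathcal P_\tau|$. There is one class for each live $\tau$-block, and one for each $t$-ball that meets $S$ and misses $H'$. The total contribution is therefore
$$F_t(H')+\psi(\tau)-(\lambda\pi-1).$$
Moreover,
$$\int_0^\tau\big(F_t(H)-F_t(H')\big)\,dt=\sum_{x\in D}\int_0^{t_x}\big(1-\lambda\Pr[d(x,S)\le t]\big)\,dt=\sum_{x\in D}t_x\delta_x.$$
The new plan costs at least $\mathsf{OPT}$. Comparing with (3) proves the lemma. ∎

LEMMA 6.2. *We have*
$$\sum_K(\lambda u_K-1)+\frac12\sum_{x\in H}\delta_x\le\lambda-1,\tag{9}$$
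*and, for every $\tau>0$,*
$$\lambda\sum_{x:\,\tau/2<t_x\le\tau}\mathrm E\big[Y_x\mathbf 1[K(x)\text{ unused}]\big]\le2(\lambda-1).\tag{10}$$

*Proof.* Let $A(\tau)=\frac1\tau\int_0^\tau g(t)\,dt$. The function $g$ is piecewise constant. For small $\tau$,
$$A(\tau)=g(0)\ge\psi(0)\ge\sum_K(\lambda u_K-1).$$
For $\tau\ge T$ only one block contains hubs, so Lemma 6.1 gives $A(\tau)\le\psi(\tau)\le\lambda-1$. Except at finitely many points, Lemmas 2.2 and 6.1 give
$$A'(\tau)=\frac{g(\tau)-A(\tau)}\tau\ \ge\ \frac1{2\tau^2}\sum_{x:\,t_x\le\tau}t_x\delta_x.$$
Integrating, and using $\int_{t_x}^\infty t_x\tau^{-2}d\tau=1$, proves (9). We also see that $A$ is nondecreasing, so $A(\tau)\le\lambda-1$ everywhere.

Let $z_t$ count the hubs $x$ with $K(x)$ unused and $d(x,S)\le t<t_x$. The $t$-ball of such a hub contains no other hub, so it is a class by itself. Hence $\kappa_t-b_t(S)$ is at least $z_t$ plus the number of blocks containing a used component. Lemma 2.2 and the Threshold Property now give $g(t)\ge\lambda\mathrm E[z_t]$. Integrating up to $\tau$ yields
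$$\lambda\sum_{x:\,t_x\le\tau}t_x\,\mathrm E\big[Y_x\mathbf 1[K(x)\text{ unused}]\big]\le(\lambda-1)\tau,$$
which implies (10). ∎

**6.2 Using Independence.** From now on the clients are independent. The variable $Y_x$ depends only on the points at distance less than $t_x$ from $x$. These sets are disjoint by the ultrametric inequality, so the $Y_x$ are independent.

By (9), $\sum_x\delta_x\le2(\lambda-1)$. Consequently, every set $X$ of hubs satisfies
$$\sum_{x\in X}y_x\ge|X|/\lambda-2.\tag{11}$$

LEMMA 6.3. *If a component $K$ has at least $13\lambda\ell$ hubs, where $\ell\ge1$ is an integer, then $1-u_K<\theta2^{-\ell}$. At most one component has $13\lambda$ or more hubs.*

*Proof.* We first show that $K$ is used whenever $\sum_{x\in K}Y_x\ge2$. Suppose it is not. Let $x_0\in K$ be closest to $S$, at distance $s_0$, and add $K$ to $U(S)$.

At levels $t<s_0$, this creates at most one class. At levels $t\ge s_0$, it creates none. At those levels it also merges the ball of each $x\in K\setminus\{x_0\}$ with $d(x,S)\le t<t_x$ into the class of $x_0$. Each such ball was previously a class by itself.

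Since $Y_x>0$ implies $t_x>s_0$, the integral in Lemma 2.1 changes by at most
$$s_0-\sum_{x\in K\setminus\{x_0\}}t_xY_x\le s_0\Big(1-\sum_{x\in K\setminus\{x_0\}}Y_x\Big)\le0.$$
This contradicts the choice of $U(S)$.

So if $K$ is unused, the sum of the $Y_x$ is below 2 both on three fixed hubs of $K$ and on the set $X$ of its remaining hubs. These two events are independent.

For the first event, note that $1-y_x\le\theta+\delta_x/\lambda$. Markov's inequality, applied to the sum of the three variables $1-Y_x$, bounds its probability by $3\theta+2\theta=5\theta$.

For the second event, use $2^{-Y_x}\le1-Y_x/2$ and (11). Its probability is at most
$$4\,\mathrm E\big[2^{-\sum_XY_x}\big]\le4e^{-\sum_Xy_x/2}\le4e^{5/2}e^{-|K|/(2\lambda)}.$$
Thus $1-u_K\le250\,\theta e^{-13\ell/2}<\theta2^{-\ell}$.

Taking $\ell=1$ gives $\lambda u_K-1>(\lambda-1)/2$. By (9), this holds for at most one component. ∎

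LEMMA 6.4. *Let $k\ge13\lambda$, and let $X$ be a set of hubs with $2\le|X|\le k$. Then*
$$\lambda\Big(1-\prod_{x\in X}(1-y_x)\Big)-1\ \ge\ (\lambda-1)\frac{|X|}{3k}-\sum_{x\in X}\delta_x.$$

*Proof.* Put $j=|X|$. Since $1-y_x\le\theta+\delta_x/\lambda\le1$, the product is at most $\theta^j+\sum_X\delta_x/\lambda$. Also, $\lambda(1-\theta^j)-1=(\lambda-1)(1-\theta^{j-1})$. By concavity of $s\mapsto1-\theta^s$,
$$1-\theta^{j-1}\ge\frac{j-1}k(1-\theta^k)\ge\frac j{2k}(1-e^{-13})\ge\frac j{3k}.\qquad∎$$

THEOREM 6.1. *Let the clients be independent, and let $L\ge1$ be an integer. If an optimal plan without singleton components has hub set $H$ with $|H|\ge403\lambda L$, then $\mathsf{OPT}\ge(1-2\lambda2^{-L})F(H)$.*

*Proof.* Put $\beta=2^{-L}$, $k_0=13\lambda$ and $k_1=k_0L$, so that $|H|\ge31k_1$. Call a hub $x$ *crowded* if $t_x\le\beta T$. We claim that
$$\psi(t)\ge\lambda-1-\lambda\beta\qquad\text{for all }t\ge\beta T.\tag{12}$$
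The terms of $\psi(t)$ are nonnegative, so (12) holds whenever some block is live with probability at least $1-\beta$.

*Case 1: some component has at least $k_1$ hubs.* Then (12) follows from Lemma 6.3.

*Case 2: at least $9k_1$ hubs are crowded.* Fix $t\ge\beta T$, and let $X_Q$ be the set of crowded hubs in the $t$-block $Q$. A nearest hub to a crowded hub is itself crowded and lies in the same block. Hence $|X_Q|\ne1$.

The block $Q$ is live if $Y_x>0$ for some $x\in X_Q$. So it fails to be live with probability at most $\prod_{X_Q}(1-y_x)$. If some $|X_Q|\ge k_1$, then (11) bounds this product by $e^{2-13L}\le\beta$. Otherwise, apply Lemma 6.4 with $k=k_1$ to every nonempty $X_Q$. This gives
$$\psi(t)\ge3(\lambda-1)-2(\lambda-1)=\lambda-1.$$

*Case 3: neither of the above holds.* We show that $|H|<31k_1$, a contradiction. Let $X_K$ be the set of uncrowded hubs of a component $K$. In every scenario,
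$$1-\prod_{X_K}(1-Y_x)\le\mathbf 1[K\text{ used}]+\sum_{X_K}Y_x\mathbf 1[K\text{ unused}].$$
If $2\le|X_K|\le k_0$, taking expectations and applying Lemma 6.4 gives
$$(\lambda-1)\frac{|X_K|}{3k_0}\le(\lambda u_K-1)+\sum_{X_K}\delta_x+\lambda\sum_{X_K}\mathrm E\big[Y_x\mathbf 1[K\text{ unused}]\big].$$
Sum over these components. By (9), the first two terms total at most $2(\lambda-1)$. Uncrowded hubs have $t_x\in(2^{-L}T,T]$, so $L$ applications of (10) bound the total of the last term by $2L(\lambda-1)$. These components therefore contain at most $3k_0(2L+2)\le12k_1$ uncrowded hubs.

It remains to count three other kinds of hubs.

- There are fewer than $9k_1$ crowded hubs.
- Each component with $|X_K|=1$ contains a crowded hub, so these components have fewer than $9k_1$ uncrowded hubs in total.
- By Lemma 6.3, at most one component has $|X_K|>k_0$. It has fewer than $k_1$ hubs.

The total is below $31k_1$. This rules out Case 3 and proves (12).

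By (3) and Lemma 2.2, we now have $C_t\ge F_t(H)-\lambda$ for $t<\beta T$, and $C_t\ge F_t(H)-\lambda\beta$ for $\beta T\le t<T$. Since $F_t(H)\ge1$ for $t<T$,
$$\int_0^TC_t\,dt\ \ge\ \int_0^TF_t(H)\,dt-2\lambda\beta T\ \ge\ (1-2\lambda\beta)\int_0^TF_t(H)\,dt.$$

For $t\ge T$, all hubs lie in one $t$-ball, and $F_t(H)=\lambda\mathrm E[b_t(S)]$. This ball meets $S$ whenever some $Y_x>0$, which by (11) has probability at least $1-\beta$. The event that the ball meets $S$ is independent of $b_t(S)$, and on this event $\kappa_t-1=b_t(S)$. Hence $C_t\ge(1-\beta)F_t(H)$. Integrating completes the proof. ∎

**6.3 The Algorithm.** We try all small plans and compare them with the best single tree under $F$.

THEOREM 6.2. *For independent clients in an ultrametric and $0<\epsilon\le1$, a plan of cost at most $(1+\epsilon)\mathsf{OPT}$ can be found deterministically in time $n^{O(\lambda\log(2\lambda/\epsilon))}$, times a polynomial in the input length.*

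*Proof.* Let $L=\lceil\log_2(4\lambda/\epsilon)\rceil$ and $k=\min\{n,\lceil403\lambda L\rceil\}$. Compute the exact cost of every plan with at most $k$ hubs, including the empty plan. Compute $\min F$ by Lemma 3.1. Return the plan associated with the smallest of these values.

If an optimal plan has at most $k$ hubs, the output is optimal. Otherwise, Theorem 6.1 gives $\min F\le\mathsf{OPT}/(1-\epsilon/2)\le(1+\epsilon)\mathsf{OPT}$.

There are $n^{O(k)}$ plans to evaluate. For each one, $\mathrm E\int b_t(S)\,dt$ is an explicit weighted sum of ball probabilities. By Lemma 2.1, the remainder $R(S)-\int b_t(S)\,dt$ depends only on which balls containing hubs meet $S$. It is therefore determined by the vector $(d(x,S))_{x\in H}$, and can be computed by trying all $U\subseteq\mathcal K$.

This vector has at most $(n+1)^k$ possible values. The probability of each value follows by inclusion–exclusion from at most $2^k$ probabilities of the form $\Pr[d(x,S)\ge a_x\text{ for all }x\in H]$. Each of these is the probability that a specified set of points is inactive, which is a product. ∎

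## 7 Conclusions and Open Problems

For independent clients in an ultrametric, the factor 3 can be improved to 1 when there is a root. Without a root, each fixed rational $\lambda>1$ admits a polynomial-time approximation scheme, but under ETH it admits no fully polynomial one. For fixed $\lambda\ge2$ and accuracy $1/n$, the best running time under ETH is $n^{\Theta(\lambda\log n)}$.

Our lower bound for independent clients uses inverse-polynomial accuracy. It leaves open whether, for constant $\epsilon$, the running time can be polynomial in $\lambda$ as well as $n$. For correlated clients, the instances of Theorem 4.1 rule this out unless P = NP. The construction in Section 5 also uses unequal probabilities, and we do not know the complexity when all clients are active with the same probability.
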